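# Smoothed Online Submodular and L♮-Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In smoothed online optimization, a player observes a cost function in each round, selects a decision, and pays its cost plus the distance moved. For general convex costs and $\ell_1$ movement, the competitive ratio must grow polynomially with the dimension $d$. We ask whether this is also true for submodular and L♮-convex costs, for which earlier methods give at best $O(d)$. We show that it is not. For arbitrary nonnegative submodular costs on $\{0,\dots,N\}^d$, including all L♮-convex costs, there is a randomized algorithm with competitive ratio $O(\log^8(dN+2))$. We assume no curvature, no Lipschitz bound, and no limit on how many variables interact. A logarithmic lower bound shows that the ratio for submodular costs is optimal up to the exponent. The algorithm is obtained through minimax duality, and we do not bound its running time.

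## 1 Introduction

Smoothed online optimization is a model of sequential decision making in which changing a decision is costly. The player is compared with the best sequence of decisions in hindsight, and the worst-case ratio of the two total costs is the competitive ratio. A central question is which classes of costs admit a ratio that is nearly independent of the dimension [2, 6, 13].

The decisions are often discrete and high-dimensional. In video segmentation, for example, every frame brings a new energy function on the labelings of the pixels, and relabeling a pixel is penalized. In inventory control, the stock levels of many items must follow the demand, and every adjustment has a price. Costs of this kind are commonly submodular or L♮-convex.

The existing general tool is convex function chasing, which gives the ratio $O(d)$ for L♮-convex costs through their convex extensions. Convexity alone cannot give a ratio below $\Omega(\sqrt d)$. The known dimension-free bounds require each cost to grow away from a single minimizer, which fails even for the cut function of one edge. To our knowledge, it has remained open whether polynomial dependence on $d$ is necessary for submodular costs.

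We answer this question by proving a polylogarithmic ratio for the whole class.

### 1.1 Contributions

Table 1 lists the notation used to state the results.

**Table 1.** Notation

| Parameter | Meaning |
|---|---|
| $d,\ N$ | Dimension and width of the decision space |
| $\mathcal K=\{0,\dots,N\}^d$ | Decision space |
| $n$ | $dN+2$ |
| $f_t:\mathcal K\to[0,\infty]$ | Submodular cost in round $t\in[T]$ |
| $z_t,\ z_t^*$ | Decisions of the player and of a comparator, with $z_0^*=z_0$ |

- For every $\varepsilon\in(0,1]$, there is a randomized online algorithm whose expected total cost, against every comparator, is at most
$$(1+\varepsilon)\sum_{t=1}^T f_t(z_t^*)+O\!\left(\frac{\log^8(n/\varepsilon)}{\varepsilon^2}\right)\sum_{t=1}^T\|z^*_t-z^*_{t-1}\|_1 .$$
There is no additive term and no dependence on $T$ (Theorem 1).
- The proof has two main ingredients. The first is a strengthening of Jensen's inequality for Lovász extensions, which allows the mean to be perturbed. The second is a way to follow a posterior mean within such perturbations while moving little.
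- Known results on metrical task systems imply a logarithmic lower bound, and show that both randomization and submodularity are needed (Theorem 2).

Table 2 compares the bounds. For L♮-convex costs, ours improves on $O(d)$ whenever $\log N=o(d^{1/8})$.

**Table 2.** Randomized competitive ratios under $\ell_1$ movement

| Costs | From earlier work | This paper | Lower bound |
|---|---|---|---|
| Convex on $\mathbb R^d$ | $O(d)$ | – | $\Omega(\sqrt d)$ |
| Submodular on $\{0,1\}^d$ | $O(d)$ | $O(\log^8 d)$ | $\Omega(\log d)$ |
| L♮-convex on $\mathcal K$ | $O(d)$ | $O(\log^8 n)$ | $\Omega(\log d)$ |
| Submodular on $\mathcal K$ | $O(\min\{n,\,d^2\log^2(N+1)\})$ | $O(\log^8 n)$ | $\Omega(\log n)$ |

### 1.2 Related Work

Convex chasing was introduced by Friedman and Linial [17]. Argue et al. [3] and Sellke [26] obtained the ratio $O(d)$, the latter in every norm. The lower bound $\Omega(\sqrt d)$ for $\ell_1$ is in [11]. Constant ratios are known in one dimension, over both the reals [5] and the integers [1]. Dimension-free ratios are known under growth or conditioning assumptions [2, 13]. Our problem is also a metrical task system on $(N+1)^d$ points, so the ratio $O(d^2\log^2(N+1))$ follows from [9].

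Bhattacharya et al. [6] obtained a logarithmic ratio for chasing packing and covering constraints, with a small violation allowed. Buchbinder et al. [12] chase sets on which a submodular objective is *large*. Neither result covers submodular minimization. Nor does the general problem reduce to graph cuts by pointwise approximation, which can lose a factor $\Theta(d^2)$ [15].

Hazan and Kale [19] and Yokoyama et al. [27] studied regret against a fixed decision for submodular and L♮-convex costs, respectively. We use their technique of working with a convex extension and rounding all coordinates with one random threshold. The lifting of an integer variable to its threshold indicators is standard; see [4].

Several other ideas in our proof have earlier sources. Lemma 3 adapts Razborov's argument that submodular complexity measures are small [25]. His argument needs the complements of the given sets to be cheap, and we replace that assumption by translation invariance. Passing through a Bayesian problem is familiar from, for example, [10]. The chains of landmarks in Section 3.4 are modeled on tree embeddings [16] and Lipschitz partitions of unity [22]. The map in Section 3.2 is used in convex clustering [20], and its $\ell_1$ contraction is an instance of [14].

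## 2 Preliminaries and Problem Statement

We write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum, and use the convention $0\cdot\infty=0$.

**Definition 1 (submodular and L♮-convex functions [24]).** Let $f:\mathcal K\to[0,\infty]$ be finite somewhere. It is *submodular* if $f(z)+f(z')\ge f(z\vee z')+f(z\wedge z')$ for all $z,z'$. It is *L♮-convex* if
$$f(z)+f(z')\ge f\big(\lceil (z+z')/2\rceil\big)+f\big(\lfloor (z+z')/2\rfloor\big)\quad\text{for all } z,z'.$$

Every L♮-convex function is submodular [24]. Infinite values represent constraints, which may change from round to round.

### 2.1 Smoothed Online Submodular Minimization

The player starts at a given $z_0\in\mathcal K$. In round $t$ it observes a submodular function $f_t$ and then selects $z_t$. Its total cost is
$$\mathrm{cost}(z)=\sum_{t=1}^T\big(f_t(z_t)+\|z_t-z_{t-1}\|_1\big).$$
The functions are chosen by an oblivious adversary. An algorithm is *$\alpha$-competitive* if $\mathbf E[\mathrm{cost}(z)]\le\alpha\,\mathrm{cost}(z^*)$ for all cost sequences and all comparators $z^*$ that start at $z_0$.

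### 2.2 Lovász Extension and Threshold Rounding

Let $V=([d]\times[N])\cup\{\bot,\top\}$, so that $|V|=n$. Encode $z\in\mathcal K$ as $\chi(z)\in\{0,1\}^V$, where
$$\chi(z)_{(i,a)}=\mathbb I[z_i\ge a],\qquad \chi(z)_\bot=0,\qquad\chi(z)_\top=1.$$
This map preserves $\vee$, $\wedge$ and $\ell_1$ distances.

Given a submodular $f$, define $g$ on $\{0,1\}^V$ by $g(\chi(z))=f(z)$, $g(\mathbf 0)=g(\mathbf 1)=0$, and $g=\infty$ elsewhere. Then $g$ is submodular.

**Definition 2 (Lovász extension).** For $x\in\mathbb R^V$, let
$$\hat f(x)=\int_{\mathbb R}g(\mathbb I[x>\tau])\,d\tau=\sum_{\emptyset\ne S\subsetneq V}g(\mathbf 1_S)\,\mathrm{gap}_S(x),\tag{1}$$
where $\mathrm{gap}_S(x)=(\min_{i\in S}x_i-\max_{j\notin S}x_j)_+$.

**Lemma 1 (properties of the extension [18, 23]).**

- $\hat f$ is nonnegative, convex and positively homogeneous, and hence subadditive.
- $\hat f(\chi(z))=f(z)$, and $\hat f(x+s\mathbf 1)=\hat f(x)$ for all $s\in\mathbb R$.
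- $\hat f(x\vee y)+\hat f(x\wedge y)\le\hat f(x)+\hat f(y)$.
- The set $\{\hat f<\infty\}$ is a polyhedral cone, and $\hat f$ is continuous on it.

Convexity is Lovász's theorem, and the other properties then follow from (1).

A *fractional algorithm* starts at $x_0=\chi(z_0)$. It deterministically maps each sequence $(f_1,\dots,f_t)$ to a point $x_t$ of the nonempty polytope
$$\mathcal Q(f_t)=\{x\in[0,1]^V: x_\bot=0,\ x_\top=1,\ \hat f_t(x)<\infty\}.$$
Its cost is $\sum_t(\hat f_t(x_t)+\|x_t-x_{t-1}\|_1)$.

**Lemma 2.** Every fractional algorithm yields a randomized algorithm with the same expected cost.

*Proof.* Draw one uniform $\tau\in[0,1)$ and keep it for all rounds. Since $x_t\in\mathcal Q(f_t)$, the vector $\mathbb I[x_t>\tau]$ equals $\chi(z_t)$ for some $z_t\in\mathcal K$, which we play. By (1), $\mathbf E f_t(z_t)=\hat f_t(x_t)$. Coordinate $i$ of $\chi(z_t)$ changes in round $t$ with probability $|x_{t,i}-x_{t-1,i}|$. ∎

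## 3 Upper Bound on Competitive Ratio

We first treat a Bayesian setting, in which the costs and the comparator are drawn from a known distribution. The posterior mean of $\chi(z_t^*)$ is a cheap point by Jensen's inequality, but its total movement can be arbitrarily large. We cannot simply update each coordinate lazily. That could separate two coordinates that are surely equal, and the next cost may penalize this without limit.

We therefore allow only errors that are Lipschitz with respect to the probability of disagreement. Sections 3.1 and 3.2 show that such errors are harmless. Sections 3.3 and 3.4 show that they leave enough freedom to move little.

Fix $\varepsilon\in(0,1]$ and set
$$\eta=\frac{\varepsilon}{10},\qquad L=\Big\lceil\log_2\frac{4n}{\eta}\Big\rceil,\qquad\delta=2^{-L},\qquad\kappa=\frac{\eta}{72L^2},\qquad c=\frac{\kappa}{24L}.$$
All constants hidden in $O(\cdot)$ are absolute.

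**Definition 3 (admissible vector).** Let $X$ be a random vector in $\{0,1\}^V$. A vector $\xi\in\mathbb R^V$ is *admissible for $X$* if there is $u\in\mathbb R^V$ such that
$$\|\xi-\mathbf EX-u\|_\infty\le\delta,\qquad\|u\|_\infty\le\kappa,\qquad|u_i-u_j|\le\kappa\big(\Pr[X_i\ne X_j]+\delta\big)\ \ \text{for all } i,j.$$

### 3.1 Perturbing the Mean

Vectors $X^1,\dots,X^K\in\{0,1\}^V$ partition $V$ into *cells*: $i$ and $j$ share a cell if $X^s_i=X^s_j$ for all $s$.

**Lemma 3.** Let $\Sigma=X^1+\dots+X^K$. If $v$ is constant on cells and $\|v\|_\infty\le\eta/4$, then
$$\hat f(\Sigma+v)\le(1+\eta)\sum_{s=1}^K\hat f(X^s).$$

*Proof.* Let $h\in\{0,1\}^V$ assign an independent fair bit to each cell, and put $G_K=\Sigma+h$. We first prove by induction on $K$ that
$$\mathbf E\hat f(G_K)\le\sum_{s\le K}\hat f(X^s).\tag{2}$$
For $K=0$ there is one cell, so $G_0$ is constant and $\hat f(G_0)=0$.

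For $K\ge1$, take independent copies $G,G'$ of $G_{K-1}$, and put $A=G+2X^K$ and $A'=G'+\mathbf 1$. Since $\|G-G'\|_\infty\le1$,
$$(A\wedge A')_i=\begin{cases}G'_i+1&\text{if }X^K_i=1,\\ G_i&\text{if }X^K_i=0,\end{cases}\qquad (A\vee A')_i-1=\begin{cases}G_i+1&\text{if }X^K_i=1,\\ G'_i&\text{if }X^K_i=0.\end{cases}$$
Both vectors have the law of $G_K$. Lemma 1 gives
$$2\,\mathbf E\hat f(G_K)\le\mathbf E\hat f(A)+\mathbf E\hat f(A')\le2\,\mathbf E\hat f(G_{K-1})+2\hat f(X^K),$$
which proves (2).

Now let $w\in\{0,1\}^V$ be constant on cells. Define $h'=h$ where $w=1$, and $h'=1-h$ where $w=0$. Then $h'$ has the law of $h$, and $\mathbf E[h\wedge h']=w/2$. By convexity, submodularity and nonnegativity,
$$\hat f(\Sigma+w/2)\le\mathbf E\hat f\big((\Sigma+h)\wedge(\Sigma+h')\big)\le2\sum_s\hat f(X^s).$$
The vector $v/\eta+\mathbf 1/4$ is a convex combination of such vectors $w/2$. By translation invariance, the same bound therefore holds for $\hat f(\Sigma+v/\eta)$. Finally, write $\Sigma+v=(1-\eta)\Sigma+\eta(\Sigma+v/\eta)$ and use $\hat f(\Sigma)\le\sum_s\hat f(X^s)$. ∎

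Applying this lemma at all scales gives the strengthened Jensen inequality.

**Lemma 4.** If $\xi$ is admissible for $X$, there is $y$ with $\|y-\xi\|_\infty\le2\delta$ and $\hat f(y)\le(1+\eta)\,\mathbf E\hat f(X)$.

*Proof.* Let $u$ be as in Definition 3, and let $X^1,X^2,\dots$ be independent copies of $X$. For $0\le k\le L$, let $\Pi_k$ average a vector over the cells of the first $2^k$ copies. Let $\Pi_{-1}$ average over all of $V$.

Let $\mathcal E$ be the event that, for every $k$, any two elements $i,j$ in one cell of level $k$ satisfy $\Pr[X_i\ne X_j]\le4L2^{-k}$. A union bound gives $\Pr[\mathcal E^c]\le(L+1)n^2e^{-4L}\le\delta$.

The vector $v^k=\Pi_ku-\Pi_{k-1}u$ is constant on the cells of level $k$. For $k\ge1$, each entry is a difference of two averages of $u$ within one cell of level $k-1$. Hence, on $\mathcal E$,
$$\|v^k\|_\infty\le\kappa(8L2^{-k}+\delta)\le9\kappa L2^{-k}.$$
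The last bound also holds for $k=0$, because $\|u\|_\infty\le\kappa$. Define
$$y^k=2^{-k}\sum_{s\le2^k}X^s+(L+1)\,\mathbb I[\mathcal E]\,v^k .$$
Since $9\kappa L(L+1)\le\eta/4$, Lemma 3 and homogeneity give $\mathbf E\hat f(y^k)\le(1+\eta)\mathbf E\hat f(X)$.

Put $y=\mathbf EX+\mathbf E[\mathbb I[\mathcal E]\,\Pi_Lu]$. It differs from $\frac1{L+1}\sum_k\mathbf Ey^k$ by a constant vector, so $\hat f(y)\le(1+\eta)\mathbf E\hat f(X)$ by convexity. Moreover,
$$\|y-\mathbf EX-u\|_\infty\le\kappa(4L+1)\delta+\kappa\Pr[\mathcal E^c]\le\delta .$$
Thus $\|y-\xi\|_\infty\le2\delta$. ∎

### 3.2 Removing Small Errors

Being close to a cheap point is not enough, because $f$ has no Lipschitz bound. We repair the error by fusing nearby coordinates. Define
$$\Psi(x)=\operatorname*{argmin}_{p\in\mathbb R^V}\ \tfrac12\|p-x\|_2^2+4\delta\sum_{\{i,j\}\subseteq V}|p_i-p_j| .$$

**Lemma 5.** The map $\Psi$ has the following properties.

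1. $\|\Psi(x)-x\|_\infty\le\eta$.
2. $\|\Psi(x)-\Psi(x')\|_1\le\|x-x'\|_1$.
3. If $\|x-y\|_\infty\le4\delta$, then $\hat f(\Psi(x))\le\hat f(y)$.

*Proof.* Let $p=\Psi(x)$. Optimality gives $x_i=p_i+4\delta\sum_{j\ne i}s_{ij}$, where $s_{ij}=-s_{ji}$ is a subgradient of $|\cdot|$ at $p_i-p_j$. The first claim follows from $4\delta n\le\eta$.

For the second, let $p',s'$ correspond to $x'$, and let $S=\{i:p_i>p_i'\}$. For $i\in S$ and $j\notin S$ we have $p_i-p_j>p'_i-p'_j$, so $s_{ij}\ge s'_{ij}$. Sum the optimality conditions over $S$. The terms internal to $S$ cancel, leaving $\sum_i(p_i-p'_i)_+\le\sum_i(x_i-x'_i)_+$. Adding the symmetric inequality proves the claim.

For the third, suppose $\mathrm{gap}_S(p)>0$, and let $i\in S$ and $j\notin S$. Then $\sum_ks_{ik}\ge n-2|S|+1$ and $\sum_ks_{jk}\le n-2|S|-1$. Therefore $x_i-x_j\ge p_i-p_j+8\delta$, which gives $\mathrm{gap}_S(y)\ge\mathrm{gap}_S(p)$. Now apply (1). ∎

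Let $\phi(s)=\min\{1,\max\{0,(s-\eta)/(1-2\eta)\}\}$, applied coordinatewise, and let $\Theta=\phi\circ\Psi\circ\phi$. The function $\phi$ is 2-Lipschitz.

**Proposition 1.** Let $\xi$ be admissible for $X$. Then $\hat f(\Theta(\xi))\le(1+\varepsilon)\mathbf E\hat f(X)$. If $|\mathbf EX_i-s|\le\eta/2$ with $s\in\{0,1\}$, then $\phi(\xi_i)=\Theta(\xi)_i=s$.

*Proof.* By (1), every $y$ satisfies
$$\hat f(\phi(y))=\frac1{1-2\eta}\int_\eta^{1-\eta}g(\mathbb I[y>\tau])\,d\tau\le\frac{\hat f(y)}{1-2\eta}.$$
Take $y$ from Lemma 4. Since $\|\phi(\xi)-\phi(y)\|_\infty\le4\delta$, Lemma 5 gives
$$\hat f(\Theta(\xi))\le\frac{\hat f(\phi(y))}{1-2\eta}\le\frac{1+\eta}{(1-2\eta)^2}\,\mathbf E\hat f(X)\le(1+10\eta)\,\mathbf E\hat f(X).$$
The second claim follows from $\|\xi-\mathbf EX\|_\infty\le\delta+\kappa\le\eta/2$ and Lemma 5(1). ∎

### 3.3 Two Martingale Inequalities

From now on, we work on a finite probability space with a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_T$, where $\mathcal F_0$ is trivial. We write $\Delta b_t=b_t-b_{t-1}$. By conditioning, both lemmas below may also be started at a stopping time.

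A *$w$-lazy copy* of an adapted process $b$ is an adapted process $B$ with $|B_0-b_0|\le w$ that obeys the following rule. If $|b_t-B_{t-1}|>w$, then $B_t=b_t$. Otherwise $B_t=B_{t-1}$.

**Lemma 6.** Let $b$ and $D$ be martingales with $|b_t|\le D_t$ and $D_0\le R$. If $B$ is a $w$-lazy copy of $b$ with $0<w\le R$, then
$$\mathbf E\sum_{t\ge1}\mathbb I[D_{t-1}\le R]\,|\Delta B_t|\le7R^2/w .$$

*Proof.* Define a convex function $\psi$ by $\psi(0)=0$ and $\psi'(s)=\max\{-3R,\min\{s,3R\}\}$. Let $\Phi_t=\psi(B_t)+\psi'(B_t)(b_t-B_t)$. In both cases of the update rule,
$$\Delta\Phi_t=\psi'(B_{t-1})\Delta b_t+\big[\psi(B_t)-\psi(B_{t-1})-\psi'(B_{t-1})\Delta B_t\big].$$
The first term has mean zero, and the bracket is nonnegative.

If $D_{t-1}\le R$, then $|B_{t-1}|\le2R$, so $\psi''=1$ within distance $w$ of $B_{t-1}$. Every nonzero step of $B$ is longer than $w$. The bracket is therefore at least $w|\Delta B_t|/2$.

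It remains to note that $\mathbf E\Phi_T\le\mathbf E\psi(b_T)\le3R\,\mathbf ED_T\le3R^2$ and $\Phi_0\ge\psi(b_0)-w^2/2\ge-R^2/2$. ∎

The next lemma says that exponential weights driven by nonnegative martingales can favor only a few indices over the whole horizon.

**Lemma 7.** Consider at most $m$ indices $\omega$, where $m\ge2$, each with a nonnegative martingale $\theta_t(\omega)$. Each index becomes available at a stopping time, possibly never, and then stays available. Suppose some index is always available and has $\theta\equiv0$. Let $Q_t$ be the distribution on the available indices with $Q_t(\omega)=e^{-\theta_t(\omega)}/Z_t$. Then
$$\mathbf E\sum_\omega\max_tQ_t(\omega)=O(\log^2m).$$

*Proof.* Let $q_t(\omega)=\max\{1/m,Q_0(\omega),\dots,Q_t(\omega)\}$, with $q_{-1}=1/m$. The sum in the statement is at most $1+\sum_{\omega,t}\Delta q_t(\omega)$.

Call $(\omega,t)$ a *record* if $\Delta q_t(\omega)>0$. Since $Z_t\ge1$, a record has $\theta_t(\omega)\le\ln m$. Call it *lasting* if $\theta_s(\omega)\le\theta_t(\omega)+1$ for all $s\ge t$. By the maximal inequality for nonnegative martingales, a record is lasting with probability at least $1/(1+\ln m)$ given $\mathcal F_t$. Hence
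$$\mathbf E\sum_{\omega,t}\Delta q_t(\omega)\le(1+\ln m)\,\mathbf E\sum_{(\omega,t)\text{ lasting}}\Delta q_t(\omega).$$

We bound the last sum on every sample path. For each index that has a lasting record, keep the latest one. List these records as $(\omega_1,t_1),(\omega_2,t_2),\dots$ in order of time. The sum is at most $\sum_aQ_{t_a}(\omega_a)$.

Put $\beta_a=e^{-\theta_{t_a}(\omega_a)}\in[1/m,1]$. Because the records are lasting, $Z_{t_a}\ge(\beta_1+\dots+\beta_a)/e$. Thus
$$\sum_aQ_{t_a}(\omega_a)\le e\sum_a\frac{\beta_a}{\beta_1+\dots+\beta_a}\le e(1+2\ln m).\qquad∎$$

### 3.4 Tracking a Posterior Mean

Let $X_0,\dots,X_T$ be random vectors in $\{0,1\}^V$. They need not be adapted. Put
$$M_i=\mathbf E\sum_{t\ge1}|X_{t,i}-X_{t-1,i}|,\qquad M=\sum_{i\in V}M_i .$$
We construct an adapted process $\xi_t$ that moves little and is admissible for the conditional law of $X_t$ given $\mathcal F_t$.

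**Landmarks.** The algorithm runs in phases, during which it collects *landmarks*. A landmark $j$ is a $\{0,1\}$-valued random variable $Y_j$. The algorithm knows which variable it is, but need not know its value. Landmarks in a phase are numbered in order of creation, and we set $Y_j=0$ for unused numbers. Define
$$D_t(j,l)=\Pr[Y_j\ne Y_l\mid\mathcal F_t],\qquad b_t(j,j',l)=D_t(j,l)-D_t(j',l).$$
These are martingales, $D_t$ is a pseudometric, and $|b_t(j,j',l)|\le D_t(j,j')$.

**Tables.** Let $\delta_r=2^r\delta$, so that $\delta_L=1$. For $0\le r\le L$ and every triple $\omega$ of existing landmarks, the algorithm keeps a $c\del_r$-lazy copy $B_{r,t}(\omega)$ of $b_t(\omega)$, where $\del_r$ stands for $\delta_r$. It is initialized to the exact value when the triple first exists.

**Estimates.** Fix a round and omit $t$. For each landmark $a$, we define distributions $P_k(a,\cdot)$ on the existing landmarks and estimates $\rho_k(a,l)$ of $D(a,l)$. Let $P_0(a,\cdot)$ be the point mass at $a$. For $1\le k\le L+1$, let
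$$\rho_k(a,l)=\mathbf E_J\sum_{r=0}^{k-1}B_r(J_r,J_{r+1},l),\tag{3}$$
where $J_r\sim P_r(a,\cdot)$ independently for $r<k$, and $J_k=l$. For $1\le k\le L$, let
$$P_k(a,l)=\exp\big(-\rho_k(a,l)/\delta_k\big)\big/Z_k(a),\tag{4}$$
where $Z_k(a)$ normalizes the distribution.

> **Algorithm 1. Lazy Posterior Tracking**
>
> For $t=0,\dots,T$:
>
> 1. If $t=0$, or if the current phase has had at least $n/\delta$ replacements, start a new phase. Discard all landmarks and tables. Create a landmark $o$ with $Y_o\equiv0$, and for each $i\in V$ a landmark $a_t(i)$ equal to $X_{t,i}$.
> 2. Otherwise, examine each $i\in V$. If $\Pr[X_{t,i}\ne Y_{a_{t-1}(i)}\mid\mathcal F_t]>\delta$, create a landmark $a_t(i)$ equal to $X_{t,i}$; this is a *replacement*. If not, set $a_t(i)=a_{t-1}(i)$.
> 3. Update the tables and compute (3) and (4).
> 4. Output $\xi_{t,i}=\rho_{L+1}(a_t(i),o)$ for each $i\in V$.

A phase has at most $2n+n/\delta\le H$ landmarks, where $H=\delta^{-2}$. Note that $\ln H\le2L$.

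The sequence $Y_{a_t(i)}$ is obtained by reading $X_{\cdot,i}$ at nondecreasing times, so its expected number of changes is at most $M_i$. Each replacement changes it with conditional probability greater than $\delta$. The expected number of replacements is therefore at most $M/\delta$, and
$$\mathbf E[\text{number of phases after the first}]\le M/n.\tag{5}$$

If the exact values $b$ were used in (3), the sum would telescope to $D(a,l)$ for every choice of $J_1,\dots,J_{k-1}$. Hence the error is
$$\mathrm{err}_k(a,l):=\rho_k(a,l)-D(a,l)=\mathbf E_J\sum_{r<k}(B_r-b)(J_r,J_{r+1},l),\qquad|\mathrm{err}_k(a,l)|\le c\delta_k.\tag{6}$$
Only summands $r$ and $r-1$ involve $J_r$. So if the laws $p_r$ of $J_r$ for $r<k$ are replaced by laws $p'_r$, with the tables fixed, the expectation in (6) changes by at most
$$2c\sum_{r<k}\delta_r\|p_r-p_r'\|_1.\tag{7}$$

**Lemma 8.** In every round, $\xi_t$ is admissible for the conditional law of $X_t$ given $\mathcal F_t$.

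*Proof.* We first show by induction that, for $0\le k\le L$,
$$\delta_k\|P_k(a,\cdot)-P_k(a',\cdot)\|_1\le2(D(a,a')+\delta).\tag{8}$$
This is clear for $k=0$. Suppose it holds at all levels below $k$, where $k\le L+1$. Then (7) gives
$$|\mathrm{err}_k(a,l)-\mathrm{err}_k(a',l)|\le8cL\,(D(a,a')+\delta).\tag{9}$$
Since $8cL\le1$, we get $|\rho_k(a,l)-\rho_k(a',l)|\le2(D(a,a')+\delta)$. The softmax map is 1-Lipschitz from $\ell_\infty$ to $\ell_1$, so (8) follows at level $k$ when $k\le L$.

Now take $u_i=\mathrm{err}_{L+1}(a_t(i),o)$. By (6), $|u_i|\le2c\le\kappa$. Also $\xi_{t,i}-u_i=\mathbf E[Y_{a_t(i)}\mid\mathcal F_t]$, which is within $\delta$ of $\mathbf E[X_{t,i}\mid\mathcal F_t]$. Finally, (9) gives
$$|u_i-u_j|\le8cL\big(\Pr[X_{t,i}\ne X_{t,j}\mid\mathcal F_t]+3\delta\big),$$
and $24cL=\kappa$. ∎

We next bound the movement of one coordinate $i$, and write $a_t=a_t(i)$. A *segment* is an interval of rounds that starts at a stopping time and lasts until the end of that phase. Fix a segment and condition on the information at its start. Sums over $t$ range over its rounds other than the first.

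Let $\Gamma=\mathbf E\sum_tD_t(a_t,a_{t-1})$, which is the expected number of changes of $Y_{a_t}$ in the segment. For $k\le L$, let $p_{k,t}$ be the distribution $P_k(a_t,\cdot)$ in round $t$. Let $p_{L+1,t}$ be the point mass at $o$.

For $0\le r<k\le L+1$, let $W_t$ be the law of $(J_r,J_{r+1},J_k)$ when $J_0,\dots,J_{L+1}$ are independent and $J_s\sim p_{s,t}$. The cost of table updates is measured by
$$A_{r,k}=\mathbf E\sum_t\sum_\omega W_{t-1}(\omega)\,|\Delta B_{r,t}(\omega)| .$$

**Lemma 9.** $A_{r,k}=O(L^4/c)\,(1+\Gamma)$.

*Proof.* Divide the segment into *epochs*. The *anchor* $h$ of an epoch is the landmark $a_t$ in its first round. The next epoch starts as soon as $D_t(a_t,h)>\delta_r$.

When this happens, $Y_{a_t}\ne Y_h$ with conditional probability greater than $\delta_r$. That event requires a change of the sequence $Y_{a_t}$ since the previous epoch began. Thus the expected number of epochs is at most $1+\Gamma/\delta_r$. For $r=0$, every replacement of $a_t$ starts an epoch, so $a_t=h$ throughout each epoch.

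Fix an epoch and condition on its start. It suffices to show that the terms with $t-1$ in this epoch contribute $O(L^4\delta_r/c)$. For the analysis, continue updating the tables after the phase ends, without adding landmarks.

*Comparison with exponential weights.* Let $I=\{r,r+1,k\}\cap\{1,\dots,L\}$. Let $Q_t$ be the law of $(J_r,J_{r+1},J_k)$ when $J_0=h$, $J_{L+1}=o$, and the $J_s$ for $s\in I$ are independent with probabilities proportional to $\exp(-D_t(h,\cdot)/\delta_s)$.

During the epoch, (6) gives $|\rho_s(a_t,l)-D_t(h,l)|\le c\delta_s+\delta_r\le2\delta_s$ for $s\in I$. Therefore $W_t\le e^{12}Q_t$.

The distribution $Q_t$ has the form in Lemma 7, with at most $H^3$ indices and
$$\theta_t(\omega)=\sum_{s\in I}D_t(h,J_s)/\delta_s .$$
The index with $J_s=h$ for all $s\in I$ has $\theta\equiv0$. Hence
$$\mathbf E\sum_\omega\max_tQ_t(\omega)=O(L^2).\tag{10}$$

*Heavy triples are short.* Suppose $\omega=(j,j',l)$ has $Q_t(\omega)>H^{-4}$. Then $\theta_t(\omega)\le4\ln H\le8L$, and so
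$$D_t(j,j')\le R:=16L\delta_r .$$
For $r<L$, this follows from the triangle inequality through $h$. For $r=L$, it holds because $\delta_L=1$.

*Summing the updates.* For available $\omega$, use
$$Q_{t-1}(\omega)\le H^{-4}+\int_{H^{-4}}^1\mathbb I[Q_{t-1}(\omega)>\lambda]\,d\lambda .$$
By Lemma 6 with radius $1$, the first term contributes at most $H^3H^{-4}\cdot7/(c\delta_r)\le7\delta_r/c$.

For the second term, fix $\omega$ and $\lambda$, and start Lemma 6 at the first time that $Q_t(\omega)>\lambda$. This gives
$$\mathbf E\sum_t\mathbb I[Q_{t-1}(\omega)>\lambda]\,|\Delta B_{r,t}(\omega)|\le\frac{7R^2}{c\delta_r}\Pr\big[\max_tQ_t(\omega)>\lambda\big].$$
Integrate over $\lambda$, sum over $\omega$, and apply (10). The result is $O(L^4\delta_r/c)$. ∎

**Lemma 10.** For every $i\in V$ and every stopping time $\sigma$ with values in $\{0,\dots,T\}\cup\{\infty\}$,
$$\mathbf E\sum_{t>\sigma}|\Delta\xi_{t,i}|=O(L^8/\eta)\,\big(\Pr[\sigma<\infty]+M_i+M/n\big).$$

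*Proof.* First consider one segment. Write $\rho_{k,t}(l)$ for $\rho_k(a_t,l)$ in round $t$, and define
$$U_k=\mathbf E\sum_t\sum_lp_{k,t-1}(l)\,|\Delta\rho_{k,t}(l)|,\qquad\Lambda_k=\delta_k\,\mathbf E\sum_t\|\Delta p_{k,t}\|_1 .$$
The expected movement of $\xi_{t,i}$ in the segment is $U_{L+1}$.

To bound $\Delta\rho_{k,t}(l)$, first update the tables in (3), keeping the old distributions. Then update the distributions. The second step changes the exact term from $D_t(a_{t-1},l)$ to $D_t(a_t,l)$, and changes the error by at most (7). Averaging over $l\sim p_{k,t-1}$ gives
$$U_k\le\sum_{r<k}A_{r,k}+\Gamma+2c\sum_{r<k}\Lambda_r\qquad(1\le k\le L+1).\tag{11}$$

Every replacement has $D_t(a_t,a_{t-1})>\delta$, so $\Lambda_0\le2\Gamma$. For $1\le k\le L$, let $\zeta_t=\ln Z_k(a_t)$ in round $t$, and let
$$\gamma_t=\delta_k^{-1}\sum_lp_{k,t-1}(l)\,|\Delta\rho_{k,t}(l)|.$$
Using $1-e^{-s}\le s$, and summing over the landmarks that exist in round $t-1$,
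$$\|\Delta p_{k,t}\|_1=2\sum_lp_{k,t-1}(l)\Big(1-\frac{p_{k,t}(l)}{p_{k,t-1}(l)}\Big)_+\le2\gamma_t+2(\Delta\zeta_t)_+ .$$
New landmarks only increase $Z_k$, so Jensen's inequality gives $\Delta\zeta_t\ge-\gamma_t$. Thus $(\Delta\zeta_t)_+\le\Delta\zeta_t+\gamma_t$. By (6), $-c\le\zeta_t\le\ln H+c$. Summing over $t$, we obtain
$$\Lambda_k\le4U_k+6L.\tag{12}$$

Let $U=\max_kU_k$, which is finite. Combining (11), (12) and Lemma 9 gives
$$U\le8cL\,U+O(L^5/c)(1+\Gamma).$$
Since $8cL\le1/2$, we conclude that $U=O(L^8/\eta)(1+\Gamma)$.

Now split the rounds from $\sigma$ onward into segments. By (5), their expected number is at most $\Pr[\sigma<\infty]+M/n$. The values of $\Gamma$ sum to at most $M_i$ in expectation. Between consecutive segments, $\xi_{t,i}$ changes by at most $2$. Summing these bounds proves the lemma. ∎

### 3.5 Bayesian and Adversarial Settings

An *instance* consists of submodular functions $f_1,\dots,f_T$ and a comparator $z^*$ with $z_0^*=z_0$ and $\sum_tf_t(z_t^*)<\infty$.

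**Proposition 2.** There is $\alpha=O(L^8/\eta^2)$ with the following property. For every finitely supported distribution on instances of a common length, some fractional algorithm has expected cost at most the expectation of
$$(1+\varepsilon)\sum_{t=1}^Tf_t(z_t^*)+\alpha\sum_{t=1}^T\|z_t^*-z_{t-1}^*\|_1 .\tag{13}$$

*Proof.* Let $\mathcal F_t$ be generated by $f_1,\dots,f_t$, and let $X_t=\chi(z_t^*)$. Run Algorithm 1 and play $x_t=\Theta(\xi_t)$. On cost sequences of probability zero, play any point of $\mathcal Q(f_t)$.

Given $\mathcal F_t$, the function $f_t$ is fixed. Lemma 8 and Proposition 1 therefore give
$$\hat f_t(x_t)\le(1+\varepsilon)\,\mathbf E[f_t(z_t^*)\mid\mathcal F_t]<\infty .$$
Together with the second claim of Proposition 1, this shows that $x_0=\chi(z_0)$ and $x_t\in\mathcal Q(f_t)$.

It remains to bound the movement. By Lemma 5(2), $\|\Delta x_t\|_1\le2\|\phi(\xi_t)-\phi(\xi_{t-1})\|_1$.

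Let $\sigma_i$ be the first time that $\Pr[X_{t,i}\ne X_{0,i}\mid\mathcal F_t]>\eta/2$. Then $\Pr[\sigma_i<\infty]\le2M_i/\eta$. Before $\sigma_i$, Proposition 1 gives $\phi(\xi_{t,i})=X_{0,i}$. Hence, by Lemma 10,
$$\mathbf E\sum_t\|\Delta x_t\|_1\le2\sum_{i\in V}\Big(\Pr[\sigma_i<\infty]+2\,\mathbf E\sum_{t>\sigma_i}|\Delta\xi_{t,i}|\Big)=O(L^8/\eta^2)\,M .$$
Since $\chi$ preserves distances, $M$ is the expected movement of the comparator. ∎

**Theorem 1.** For all $d$, $N$, $z_0$ and $\varepsilon\in(0,1]$, there is a randomized online algorithm such that, for every $T$ and every instance,
$$\mathbf E[\mathrm{cost}(z)]\le(1+\varepsilon)\sum_{t=1}^Tf_t(z_t^*)+O\!\left(\frac{\log^8(n/\varepsilon)}{\varepsilon^2}\right)\sum_{t=1}^T\|z_t^*-z_{t-1}^*\|_1 .$$
In particular, the competitive ratio for submodular costs, and hence for L♮-convex costs, is $O(\log^8n)$.

*Proof.* The set $\mathcal A$ of fractional algorithms is the product of the polytopes $\mathcal Q(f_t)$ over all finite sequences $(f_1,\dots,f_t)$. It is convex, and it is compact by Tychonoff's theorem.

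For an instance $\mathcal I$, let $\ell_{\mathcal I}:\mathcal A\to\mathbb R$ be the algorithm's cost minus (13). By Lemma 1, this function is convex and continuous. It depends on finitely many factors of the product.

Take any finite family of instances. Pad them to a common length with zero costs and stationary comparators, which can only increase $\ell_{\mathcal I}$. By the minimax theorem and Proposition 2,
$$\min_{A\in\mathcal A}\max_{\mathcal I}\ell_{\mathcal I}(A)=\max_\pi\min_{A\in\mathcal A}\mathbf E_{\mathcal I\sim\pi}\,\ell_{\mathcal I}(A)\le0,$$
where $\pi$ ranges over the distributions on the family.

The closed sets $\{\ell_{\mathcal I}\le0\}$ thus have the finite intersection property. By compactness, one fractional algorithm lies in all of them. Lemma 2 converts it into the required randomized algorithm. ∎

## 4 Lower Bound on Competitive Ratio

A metrical task system is the same game on an arbitrary $m$-point metric space, with arbitrary costs in $[0,\infty]$. We use two known results that hold for *every* such space, even if an additive constant is allowed. The randomized ratio is $\Omega(\log m)$ [8], and the deterministic ratio is at least $2m-1$ [7].

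**Theorem 2.**

1. The randomized ratio is $\Omega(\log n)$ for submodular costs and $\Omega(\log d)$ for L♮-convex costs.
2. The deterministic ratio for L♮-convex costs is at least $2d+1$.
3. For arbitrary nonnegative costs on $\{0,1\}^d$, the randomized ratio is $\Omega(d)$.

*Proof.* Take a maximal chain $\mathbf 0=z^0\le z^1\le\dots\le z^{dN}$ in $\mathcal K$ with $z^d=\mathbf 1$. Then $\|z^a-z^b\|_1=|a-b|$.

Every function that is infinite off the chain is submodular. Indeed, the defining inequality is an equality for comparable points, and otherwise its left side is infinite. Our problem therefore contains all task systems on a path with $dN+1$ points.

If the function is finite only within $\{z^0,\dots,z^d\}$, it is also L♮-convex. This is because the two rounded midpoints of binary vectors are their maximum and minimum. The first two claims now follow from the cited results.

The third claim is the randomized bound with $m=2^d$. ∎

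## 5 Applications

### 5.1 Sequential Segmentation with Higher-Order Energies

Let $z\in\{0,1\}^d$ label the pixels of a frame, and consider
$$f_t(z)=\sum_ic_{t,i}(z_i)+\sum_{C}h_{t,C}\Big(\sum_{i\in C}z_i\Big).$$
Here all terms are nonnegative, each $h_{t,C}$ is concave, and the regions $C$ may change from frame to frame. These energies are submodular. They include graph cuts and the binary region-consistency potentials of [21]. If relabeling a pixel has unit cost, Theorem 1 gives the ratio $O(\log^8d)$, regardless of the number and sizes of the regions.

### 5.2 Spare Parts Inventory with Adjustment Costs

For stock levels $z\in\mathcal K$, demands $y_t$, a penalty $p\ge0$ and prices $c_j\ge0$, the cost
$$f_t(z)=p\max_j(y_{t,j}-z_j)_++\sum_jc_jz_j$$
is L♮-convex [27]. Suppose that demand is announced before stock is adjusted, and that each unit of adjustment costs one. Theorem 1 gives the ratio $O(\log^8n)$, although the maximum couples all $d$ items.

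### 5.3 Tracking without Lookahead

Suppose that each $f_t$ is finite and $G$-Lipschitz in $\ell_1$, and is revealed only after the player acts. Run the algorithm of Theorem 1 on $f_t/G$, and play $z_{t-1}$ in round $t$. Since $f_t(z_{t-1})\le f_t(z_t)+G\|z_t-z_{t-1}\|_1$,
$$\mathbf E\sum_tf_t(z_{t-1})\le(1+\varepsilon)\sum_tf_t(z_t^*)+O\!\left(\frac{G\log^8(n/\varepsilon)}{\varepsilon^2}\right)\sum_t\|z^*_t-z^*_{t-1}\|_1 .$$
This is a horizon-free tracking bound in the usual online learning protocol.

## 6 Conclusions

Submodularity alone reduces the randomized competitive ratio of smoothed online optimization from polynomial to polylogarithmic. On $\{0,\dots,N\}^d$, the ratio lies between $\Omega(\log n)$ and $O(\log^8n)$, where $n=dN+2$. Three questions remain open: the exact exponent, whether a polylogarithmic ratio is attainable in polynomial time, and whether the dependence on $N$ can be removed for L♮-convex costs.
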